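# Replay Is Nearly Communication-Optimal for Federated Unlearning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin et al. achieve exact unlearning in federated zeroth-order optimization by occasionally replaying training, in which every participating client uploads $K$ scalars per round. We show that no protocol can communicate substantially less in high dimension. Let $M$ clients hold $N$ samples with $G$-Lipschitz losses, let $\varepsilon$ be the target gradient norm, and put $s=G^2/\varepsilon^2\le N$. For every $\eta>0$, once $K$ exceeds a polynomial in $s$ and $M$ exceeds a constant, a deletion costs
$$\Omega\big(K\min\{M,s\}\,s^{1-\eta}/N\big)$$
bits in amortized expectation. Subsampling with replay attains this bound up to $s^\eta$ and logarithms. The hard objectives have condition number at most three. The lower bound allows any learner, unlimited local computation, saved state that is never erased, and $\mathrm{poly}(s)$ times more training communication than replay uses. It extends to certified unlearning and to counting exact loss evaluations. In particular, at statistical accuracy a deletion costs almost as much as retraining.

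**Index Terms:** Federated learning, exact unlearning, zeroth-order optimization, communication complexity.

## I. Introduction

Federated zeroth-order methods save bandwidth by describing a model through $K$ scalar coefficients along shared random directions [2]. Yin et al. [1] equip this representation with exact unlearning. Their learner FedZOO-S touches a given sample with probability at most $\rho$, and their procedure FedZOUL-S replays training when a touched sample is deleted. With $m$ participants and $R$ rounds, they bound the expected traffic of a deletion by $O(\rho RmK)$ scalars.

Replay looks wasteful. One deletion barely moves the optimum, yet every participant resends its whole accumulator. Since an accumulator is a list of scalars, one could hope to correct only a few entries. For linear losses this works and gives a polynomial saving (Proposition 2). Lower bounds on total variation (TV) stability do not exclude such protocols, because a model can change at every request while few bits are sent. This raises the following question.

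> *Can sparse corrections, precomputation, or any other protocol substantially reduce the communication of replay?*

In high dimension the answer is no. Write $s=G^2/\varepsilon^2$ and $m=\min\{M,s\}$. Our contributions are as follows.

1. We prove that a deletion costs $\Omega(Kms^{1-\eta}/N)$ bits in any interactive protocol whose training communication is at most $Km\cdot\mathrm{poly}(s)$. Only the released model has to forget, and it may do so approximately.
2. We prove the same bound for exact real-valued messages that are linear combinations of loss values. This also bounds the number of loss evaluations.
3. We verify that a variant of FedZOO-S and FedZOUL-S costs $\widetilde O(Kms/N)$ and erases its entire state. Thus the accumulator length, the number of participants and the replay probability are all needed, as a product.
4. We separate unlearning from tracking. An accurate model can be maintained at cost $\widetilde O(Km\sqrt s/N)$ if it need not forget.

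## II. Related Work

### A. Federated Zeroth-Order Optimization

Communication by seeds and scalars was developed in [2], [3]. For static convex optimization from exact function values, Zhang et al. [13] prove near-optimal lower bounds by controlling the squared norm of a posterior mean. Lemma 4 uses the same potential in a simpler Gaussian setting. Its version for bits follows the standard use of product transcripts in distributed estimation [14].

### B. Federated Unlearning

Ullah et al. [4] introduced unlearning through TV stability, including subsampling with recomputation. The approach was extended in [5] and brought to federated learning in [6] and [1]. Certified unlearning with secret state is studied in [7]. For ridge regression, exact unlearning is possible by exchanging Gram matrices [8].

The lower bounds we know concern statistical risk [4], [9], a restricted family of first-order methods [10], or memory when the retained data cannot be consulted [11], [12]. They do not bound the communication of a server that can interact with clients holding the retained data.

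### C. Proof Techniques

We use only the requirement that the released model hide the *order* of past deletions, a form of history independence [17]. Our tests are related to fingerprinting [16]. Langberg et al. [15] study the exact product of a matrix chain with one vector on a line network. We need a bound for many approximate products on a blackboard. The comparison of trace and Frobenius norm is a classical way to bound rank [18]. Removing preprocessing by running many instances is borrowed from time–space tradeoffs [19].

## III. Preliminaries

### A. Objectives and Deletion Streams

There are $M$ clients with at most $n$ samples each, and $N=Mn$. The model is $w\in\mathbb R^K$. For a seed-encoded learner, these are the seed coordinates. We use the objective of [1] with a ridge term:
$$f_{\mathcal D}(w)=\frac12\|w\|^2+\frac1M\sum_{c=1}^M\frac1{|\mathcal D_c|}\sum_{\xi\in\mathcal D_c}\ell(w;\xi).$$
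Throughout, $s=G^2/\varepsilon^2\in[4,N]$ and $m=\min\{M,s\}$. A dataset is *admissible* if $n/2\le|\mathcal D_c|\le n$ for every client, the losses are $C^2$, and for all $w$ and $\xi$,
$$\|\nabla\ell(w;\xi)\|\le G,\qquad \|\nabla^2\ell(w;\xi)\|_{\rm op}\le\sqrt s,\qquad \|\nabla^2f_{\mathcal D}(w)-I\|_{\rm op}\le\tfrac12 .$$
A *stream* is a non-adaptive sequence of single-sample deletions that arrive after training. It is admissible if every dataset along it is admissible.

### B. Protocols

The server holds no data. Sample identifiers, requests and server messages are public and free. Clients write on a common board, and the board and public coins determine who speaks next and when to stop. After training and after each request, the server releases a model. We consider two cost measures.

- **Bit model.** A client writes a bit, computed arbitrarily from its data, its coins and the board. Each bit costs one.
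- **Scalar model.** The server names a finite linear combination of one client's loss values at points of its choice. The client writes the exact real result, at cost one.

The bit model contains every finite-precision implementation of [1]. The scalar model contains every algorithm that accesses losses only by evaluation, at a cost of at most its number of evaluations. Computation, memory and the number of rounds are unrestricted. Protocols halt almost surely on every input.

A protocol is *$\varepsilon$-accurate* if, along every admissible stream, each released model $W$ satisfies $\mathbb E\|\nabla f_{\mathcal D}(W)\|^2\le\varepsilon^2$ for the current dataset. It has *training cost* $B$ if training on any admissible dataset costs at most $B$ in expectation. It has *deletion cost* $U$ if every admissible stream of $j$ requests costs at most $jU$ in expectation.

### C. Federated Unlearning

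**Definition 1 (Certified unlearning).** A protocol is *$(\Lambda,\delta)$-certified* if each dataset $\mathcal D$ has a probability law $\nu_{\mathcal D}$ with the following property. After any admissible stream that leaves $\mathcal D$, the released model satisfies
$$\mathbb P(W\in E)\le\Lambda\,\nu_{\mathcal D}(E)+\delta\qquad\text{for all measurable }E.$$

Exact unlearning in the sense of [1] implies this condition with $(\Lambda,\delta)=(1,0)$, by induction over the requests. The usual $(\epsilon_0,\delta)$ guarantee implies it with $\Lambda=e^{\epsilon_0}$. Definition 1 places no condition on the saved state.

## IV. Our Construction

In the hard instance, the deletions determine a tensor $\theta$ and the clients hold the factors of a random matrix $P$. An accurate model must contain an approximation of $P\theta$.

### A. Parameters

Fix integers $q\ge3$ and $a\ge1$, and set
$$p=qa+2,\qquad L=pq.$$
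We choose a small constant $\gamma>0$, then a much smaller constant $c_0>0$, and then take $s$ and $n$ large. Replacing $\ell(w)$ by $\lambda^2\ell(w/\lambda)$ multiplies $G$ and $\varepsilon$ by $\lambda$ and preserves Hessian bounds. We may therefore assume $\varepsilon=\gamma^{L+2}$.

Suppose $M\ge L$ and $K\ge s^p$. Let $b$ be the largest integer with $4b^q\le c_0s$, and define
$$k=4b^q,\quad H=\frac kb,\quad h=\min\Big\{\Big\lfloor\frac ML\Big\rfloor,\lfloor c_0s\rfloor\Big\},\quad d=\Big\lfloor\frac K{2L+2}\Big\rfloor,\quad g=\Big\lfloor\frac{\gamma N}{2pk}\Big\rfloor .$$
Then $g\ge1$, $d\ge k^p$ and $pk\le K/2$. Split $w$ into blocks $x_1,\dots,x_p\in\mathbb R^k$, blocks $y_0,\dots,y_L\in\mathbb R^d$, and unused coordinates. Identify $(\mathbb R^k)^{\otimes p}$ with a coordinate subspace of $\mathbb R^d$.

### B. Losses

For $l\in[L]$ and $i\in[h]$, draw independent $d\times d$ matrices $V_{l,i}$ with independent $\mathcal N(0,1/d)$ entries. Put
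$$V_l=\frac1{\sqrt h}\sum_{i=1}^hV_{l,i},\qquad P=V_L\cdots V_1 .$$
Every client starts with $n$ samples. Form $Lh$ disjoint *parties* of $\lfloor M/(Lh)\rfloor$ clients, indexed by $(l,i)$. Each party contains the same fraction $\varphi\ge1/(2Lh)$ of the clients. Also form $pk$ disjoint *groups* of $g$ samples, indexed by $(j,e)\in[p]\times[k]$. Spread these $pkg$ samples over the clients as evenly as possible.

Let $\omega(w)$ be a fixed smooth function of $\|w\|^2$ that equals one for $\|w\|\le3\sqrt p$ and zero for $\|w\|\ge4\sqrt p$. The loss of a sample is the sum of the terms below that apply to it.

| Samples | Term |
|---|---|
| All samples | $-\gamma\,\omega(w)\langle y_0,x_1\otimes\cdots\otimes x_p\rangle$ |
| Samples of clients in party $(l,i)$ | $-\dfrac{\gamma}{\varphi\sqrt h}\,\omega(w)\langle y_l,V_{l,i}\,y_{l-1}\rangle$ |
| Samples in group $(j,e)$ | $-\dfrac{N}{g\sqrt k}\,(x_j)_e$ |

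### C. Deletion Stream

Independently for each $j\in[p]$, draw a uniform ordered partition $S_{j,1},\dots,S_{j,H}$ of $[k]$ into sets of size $b$. Phase $t$ deletes, one sample at a time, all groups $(j,e)$ with $e\in S_{j,t}$. The stream is independent of the matrices and of the protocol's coins. Define
$$\theta_{j,t}=\frac1{\sqrt k}\mathbf 1_{S_{j,t+1}\cup\dots\cup S_{j,H}},\qquad \theta_t=\bigotimes_{j=1}^p\theta_{j,t}.$$
We inspect only the phases in $\mathcal T=\{H/4+1,\dots,3H/4\}$. For $t\in\mathcal T$, the dataset after phase $t$ is determined by $\theta_t$ and the matrices.

From a model $W$, define $\hat y(W)$ by multiplying its block $y_L$ by $\gamma^{-L-1}$ and projecting onto the ball of radius $3^L$. Let $\hat y_t$ be this vector for the model released after phase $t$. Finally, define the *test vectors*
$$r_{j,u}=\frac{\sqrt k}{b}\big(\mathbf 1_{S_{j,u+1}}-\mathbf 1_{S_{j,u}}\big),\qquad z_u=\bigotimes_{j=1}^pr_{j,u},\qquad u\in\mathcal T.$$
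They satisfy $\|z_u\|^2=(2H)^p$ and $\langle\theta_t,z_u\rangle=\mathbf 1\{t=u\}$.

## V. Theoretical Analysis

This section describes the results and the argument. Formal statements and proofs are in the Appendix.

### A. The Cost of a Deletion

Suppose $K\ge s^p$, $M\ge L$, and $s,n$ are large. Theorem 1 shows that every $\varepsilon$-accurate, $(\Lambda,s^{-p})$-certified protocol with training cost at most $Kms^a$ has
$$U\ge c\,\frac{Km\,s^{1-2/q}}{N}.$$
The constants $q$, $a$ and $\Lambda$ can be arbitrarily large. Some limit on training cost is necessary, since otherwise the clients could describe their data to the server in advance. Theorem 2 shows that replay achieves exact unlearning with $O(Kms\log^3s/N)$ bits.

At the statistical accuracy $\varepsilon=G/\sqrt N$, a deletion therefore costs $\Omega(KMN^{-2/q})$ bits, while retraining costs $O(KM\log^2N)$. For $M\ge s$, the optimal number of loss evaluations per deletion lies between $\Omega(Ks^{2-2/q}/N)$ and $\widetilde O(Ks^2/N)$. For fixed $M$, the lower bound persists when every regularized sample loss is strongly convex (Corollary 1).

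### B. Why Forgetting Requires Communication

The proof bounds the approximate rank of the matrix $A_{tu}=\langle\hat y_t,Pz_u\rangle$ from both sides.

Definition 1 makes this rank large. The retained data do not reveal which groups were deleted last or which will be deleted next. Hence $\hat y_t$ responds to $z_t$ almost as it does to the conditional mean of $z_t$, and accuracy makes this response close to one. For $u\ne t$, the conditional mean of $z_u$ is zero and the response is tiny. So $A$ resembles an identity matrix. A protocol that merely keeps a stale model escapes this conclusion.

Low communication makes the rank small. Given the board, the factors $V_l$ are independent, so the posterior mean of $P$ is the product of their posterior means. A short board leaves each posterior mean with few large singular values. The remaining singular values are multiplied along the chain and become negligible. This decay is why sparse corrections fail here.

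### C. Scope

The theorem is a worst-case statement in high dimension, and its constants are large. It does not determine the cost when $K$ is comparable to or smaller than $s$, where added noise, as in FedZOO-NS [1], may help. It also leaves open the case of two clients and the removal of the factor $s^{2/q}$.

## VI. Conclusion

In high dimension, subsampling with replay has the optimal polynomial dependence on the accumulator length, the number of clients, the accuracy and the dataset size. Local computation, secret state and certified approximation do not improve these exponents.

## Appendix: Complete Theoretical Analysis

In Sections A–D, fix an $\varepsilon$-accurate, $(\Lambda,\delta)$-certified protocol with $\delta\le s^{-p}$. The constants $C_1,C_2,C_3$ depend only on $p$ and $L$, and in particular not on $\gamma$. The constants $c,C$ may depend on $q,a,\Lambda$ and may change between lines.

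We use one external estimate [21]. A $d\times d$ matrix $V$ with independent $\mathcal N(0,1/d)$ entries satisfies $\mathbb P(\|V\|_{\rm op}>2+u)\le2e^{-du^2/2}$ for $u\ge0$. Hence every fixed moment of $\|P\|_{\rm op}$ is bounded by a constant.

Let $\mathcal G$ be the event that all $V_{l,i}$ and all $V_l$ have operator norm at most $3$. Then
$$\mathbb P(\mathcal G^c)\le4Lh\,e^{-d/2}.\tag{1}$$
Since $b,H,h\le s\le d$, any fixed polynomial in $b,H,h,d$ times $\mathbb P(\mathcal G^c)^{1/2}$ tends to zero as $s$ grows.

### A. Accuracy on the Hard Instance

**Lemma 1 (Admissibility and decoding).** On $\mathcal G$, every stream of Section IV is admissible. Moreover, for $t\in\mathcal T$,
$$\mathbb E\|\hat y_t-P\theta_t\|^2\le C_3^2\gamma^2 .$$

*Proof.* Each client loses at most $\lceil\gamma n/2\rceil\le\gamma n$ samples, so $n/|\mathcal D_c|\in[1,1+2\gamma]$. At any time the objective is
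$$f(w)=\frac12\|w\|^2-\sum_{j=1}^p\langle\beta_j,x_j\rangle-\gamma\,\omega(w)\Psi(w),$$
where
$$\Psi(w)=\Big\langle y_0,\bigotimes_jx_j\Big\rangle+\sum_{l=1}^L\langle y_l,V_ly_{l-1}\rangle .$$
Here $(\beta_j)_e$ is $1/(g\sqrt k)$ times the sum of $n/|\mathcal D_c|$ over the retained samples of group $(j,e)$, with $c$ the owner of the sample. Thus $\|\beta_j\|\le2$ always, and $\|\beta_j-\theta_{j,t}\|\le2\gamma$ after phase $t$.

On $\mathcal G$, each term of $\Psi$ is a multilinear form of norm at most $3$, and $\omega$ has bounded support. So the gradient and Hessian of $\omega\Psi$ are bounded by a constant $C_1$. Also $1/(\varphi\sqrt h)\le2L\sqrt h$ and $g\ge\gamma N/(4pk)$. After enlarging $C_1$, every sample satisfies
$$\|\nabla^2\ell\|_{\rm op}\le\gamma C_1\sqrt h,\qquad\|\nabla\ell\|\le\gamma C_1\sqrt h+4p\sqrt k/\gamma .\tag{2}$$
Take $\gamma\le\min\{1/12,1/(2C_1)\}$. Since $h,k\le c_0s$ and $G=\varepsilon\sqrt s$, a small $c_0$ gives admissibility.

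Let $w^*$ be the minimizer after phase $t$, and let $\beta\in\mathbb R^K$ have $x$-blocks $\beta_j$ and zeros elsewhere. Stationarity gives $\|w^*-\beta\|\le\gamma C_1$. Hence $\|w^*\|<3\sqrt p$, and $\omega=1$ near $w^*$.

The equations for the $y$-blocks are therefore $y^*=\gamma(v+\mathsf Ty^*)$. Here $v=(\bigotimes_jx_j^*,0,\dots,0)$, and $\mathsf T$ is the symmetric block-tridiagonal matrix with zero diagonal and $V_l$ in block $(l,l-1)$. Since $\|\mathsf T\|_{\rm op}\le6$,
$$y^*=\sum_{i\ge0}\gamma^{i+1}\mathsf T^iv .$$
Block $L$ of $\mathsf T^iv$ vanishes for $i<L$ and equals $P\bigotimes_jx_j^*$ for $i=L$. Together with $\|x_j^*-\theta_{j,t}\|\le(C_1+2)\gamma$, this gives
$$\|\gamma^{-L-1}y_L^*-P\theta_t\|\le C_2\gamma .$$

Strong convexity gives $\|W-w^*\|\le2\|\nabla f(W)\|$. On $\mathcal G$, the vector $P\theta_t$ lies in the ball of radius $3^L$, so projection does not increase the distance to it. Consequently
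$$\big(\mathbb E[\|\hat y_t-P\theta_t\|^2\mathbf 1_{\mathcal G}]\big)^{1/2}\le C_2\gamma+2\varepsilon\gamma^{-L-1}=(C_2+2)\gamma .$$
By (1) and Cauchy–Schwarz, $\mathcal G^c$ contributes at most $\gamma^2$ to the second moment for large $s$. ∎

### B. Unlearning Forces High Rank

**Lemma 2 (Moments of the tests).** Let $t,u\in\mathcal T$ and $\bar z_t=\mathbb E[z_t\mid\theta_t]$.

(i) We have $\|\mathbb E[z_uz_u^\top]\|_{\rm op}\le(16/b)^p$. If $u\ne t$, the same bound holds conditionally on $\theta_t$.

(ii) We have $\langle\theta_t,\bar z_t\rangle=1$, $\|\bar z_t\|^2\le8^p$ and $\|\operatorname{Cov}(z_t\mid\theta_t)\|_{\rm op}\le16^p/b$.

*Proof.* For each $j$, conditioning on $\theta_t$ splits $[k]$ into a deleted side $I_j^-$ and a retained side $I_j^+$. Each side has at least $k/4$ elements. The ordered partitions of these $2p$ sides remain uniform and independent.

We use a symmetry observation. Suppose a random vector is supported on a set $I$ with $|I|\ge k/4$, has coordinate sum zero, and has a law invariant under permutations of $I$. Its second-moment matrix is then a multiple of a projector of rank $|I|-1\ge k/8$. Its operator norm is thus at most $8/k$ times its trace.

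If $u\ne t$, then $S_{j,u}$ and $S_{j,u+1}$ lie on the same side. The observation applies to $r_{j,u}$ with trace $2k/b$ and gives the bound $16/b$. Without conditioning, it applies with $I=[k]$. Taking tensor products proves (i).

For $u=t$, the conditional mean of $r_{j,t}$ is
$$\bar r_j=\sqrt k\Big(\frac{\mathbf 1_{I_j^+}}{|I_j^+|}-\frac{\mathbf 1_{I_j^-}}{|I_j^-|}\Big).$$
It satisfies $\langle\theta_{j,t},\bar r_j\rangle=1$ and $\|\bar r_j\|^2\le8$, and $\bar z_t=\bigotimes_j\bar r_j$.

The restrictions of $r_{j,t}-\bar r_j$ to the two sides are independent and centered. The observation applies to each with trace at most $k/b$. So the conditional covariance $\Sigma_j$ of $r_{j,t}$ has norm at most $8/b$. Finally,
$$\operatorname{Cov}(z_t\mid\theta_t)=\bigotimes_j(\bar r_j\bar r_j^\top+\Sigma_j)-\bigotimes_j\bar r_j\bar r_j^\top$$
has norm at most $(8+8/b)^p-8^p\le16^p/b$. ∎

To make the training cost negligible, we analyze the following experiment. Train once. Then run
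$$J=b^{p-q+1}$$
independent streams, each from a copy of the trained state and with fresh coins. Each run has the law of an ordinary execution.

An index $\alpha$ now denotes a run together with a phase in $\mathcal T$. There are $Q=JH/2=2b^p$ indices. Define the $Q\times Q$ matrix
$$A_{\alpha\alpha'}=\langle\hat y_\alpha,Pz_{\alpha'}\rangle .$$

**Lemma 3 (Large trace, small Frobenius norm).** We have $\mathbb E\operatorname{tr}A\ge Q/2$ and $\mathbb E\|A\|_F^2\le CQ$.

*Proof.* Let $\zeta$ be a function of the streams with $\|\zeta\|^2\le4(2H)^p$ and $\|\mathbb E[\zeta\zeta^\top\mid\theta_\alpha]\|_{\rm op}\le\lambda$. We claim that
$$\mathbb E\langle\hat y_\alpha,P\zeta\rangle^2\le C(\lambda+b^{-p}).\tag{3}$$

Fix matrices in $\mathcal G$ and fix the streams. Then $\|P^\top\hat y(W)\|\le9^L$ for every $W$. Integrating Definition 1 over level sets gives
$$\mathbb E_{\rm coins}\langle\hat y_\alpha,P\zeta\rangle^2\le\Lambda\int\langle P^\top\hat y(W),\zeta\rangle^2\,\nu_{\mathcal D}(dW)+81^L\delta\|\zeta\|^2,$$
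where $\mathcal D$ is the dataset at index $\alpha$.

The law $\nu_{\mathcal D}$ depends on the streams only through $\theta_\alpha$. We may therefore average over the streams given $\theta_\alpha$ inside the integral, which bounds the first term by $81^L\Lambda\lambda$. For the second term, $\delta(2H)^p\le(2k/(bs))^p\le b^{-p}$. By (1), the event $\mathcal G^c$ contributes at most $b^{-p}$. This proves (3).

For $\alpha'\ne\alpha$, take $\zeta=z_{\alpha'}$. Lemma 2(i) applies in its conditional form if both indices belong to the same run, and in its unconditional form otherwise. Hence $\mathbb EA_{\alpha\alpha'}^2\le Cb^{-p}\le C/Q$.

For a diagonal entry, write
$$A_{\alpha\alpha}=\langle P\theta_\alpha,P\bar z_\alpha\rangle+\langle\hat y_\alpha-P\theta_\alpha,P\bar z_\alpha\rangle+\langle\hat y_\alpha,P(z_\alpha-\bar z_\alpha)\rangle .$$
The first term has mean one, because $P$ is independent of the streams and $\mathbb EP^\top P=I$. By Lemma 1, the second has absolute mean at most $C_38^{p/2}\gamma$, which is at most $1/4$ for small $\gamma$. By (3) and Lemma 2(ii), the third has second moment at most $C/b$. Its absolute mean is thus at most $1/4$ for large $s$. Therefore $\mathbb EA_{\alpha\alpha}\ge1/2$.

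The first two terms sum to $\langle\hat y_\alpha,P\bar z_\alpha\rangle$, whose second moment is at most $9^L8^p$. So $\mathbb EA_{\alpha\alpha}^2\le C$. Summing over all entries finishes the proof. ∎

### C. What the Board Reveals

Let $\mathcal F$ be generated by the streams, all public and private coins, and the entire board of the experiment. Put $\bar V_l=\mathbb E[V_l\mid\mathcal F]$ and $S=\sum_l\|\bar V_l\|_F^2$.

**Lemma 4 (Posterior means).** In both models, the matrices $V_{l,i}$ are independent given $\mathcal F$, and
$$\mathbb ES\le\frac{2(B+JNU)+5}{dh}.$$

*Proof.* Fix the streams and all coins. The experiment becomes a deterministic protocol in which each client's messages depend on the board and on at most one matrix. Let $\kappa$ be its total cost, and put
$$\bar V_{l,i}=\mathbb E[V_{l,i}\mid\mathcal F],\qquad X=d\sum_{l,i}\|\bar V_{l,i}\|_F^2 .$$
We first show that
$$X\le2\kappa+4Z\quad\text{for some }Z\ge0\text{ with }\mathbb EZ\le1.\tag{4}$$

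*Bit model.* The matrix tuples that produce a given board form a product set, which proves conditional independence. Let $\pi_{l,i}$ be the Gaussian measures of its factors, and let $\pi=\prod\pi_{l,i}$ be the probability of the board. For every matrix $\Phi$, Jensen's inequality gives
$$e^{\langle\Phi,\bar V_{l,i}\rangle}\le e^{\|\Phi\|_F^2/(2d)}/\pi_{l,i}.$$
Taking $\Phi=d\bar V_{l,i}$ and summing yields $X\le2\ln(1/\pi)$. Complete boards form a prefix-free set, so Kraft's inequality shows that $Z=2^{-\kappa}/\pi$ has mean at most one. Since $\ln Z\le Z$, we obtain (4).

*Scalar model.* Up to known terms, a message from party $(l,i)$ is a linear functional of $V_{l,i}$ determined by the preceding board. Orthogonalize it against that party's earlier functionals. If the residual is nonzero, the message reveals one fresh $\mathcal N(0,1/d)$ coordinate. By induction, the unrevealed components remain independent centered Gaussians, which proves conditional independence.

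Thus $X$ is a sum of $\kappa'\le\kappa$ squares of successively revealed standard Gaussians. A standard Gaussian $\chi$ has $\mathbb Ee^{\chi^2/4}=\sqrt2$. So $Z=e^{X/4}2^{-\kappa'/2}$ is the final value of a nonnegative martingale started at one. Fatou's lemma gives $\mathbb EZ\le1$, and taking logarithms gives (4).

Now average over streams and coins. Each stream has at most $N$ requests, so Lemma 1 gives $\mathbb E[\kappa\mathbf 1_{\mathcal G}]\le B+JNU$. Conditional Jensen gives $(\mathbb EX^2)^{1/2}\le2Lhd^2$, so $\mathbb E[X\mathbf 1_{\mathcal G^c}]\le1$ by (1). Hence
$$\mathbb EX\le2(B+JNU)+5 .$$
For $i\ne i'$, conditional independence gives
$$\mathbb E\langle\bar V_{l,i},\bar V_{l,i'}\rangle=\mathbb E\langle V_{l,i},V_{l,i'}\rangle=0 .$$
Therefore $\mathbb ES=\mathbb EX/(dh)$. ∎

### D. The Lower Bound

**Theorem 1 (Communication cost of unlearning).** Fix integers $q\ge3$, $a\ge1$ and a real $\Lambda\ge1$, and put $p=qa+2$. There are constants $c,C>0$ such that the following holds whenever
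$$C\le s\le N,\qquad n\ge C,\qquad M\ge pq,\qquad K\ge s^p,\qquad\delta\le s^{-p}.$$
In either model, every $\varepsilon$-accurate, $(\Lambda,\delta)$-certified protocol with training cost $B\le Kms^a$ has deletion cost
$$U\ge c\,\frac{Km\,s^{1-2/q}}N .$$

*Proof.* The vectors $\hat y_\alpha$ and $z_\alpha$ are $\mathcal F$-measurable. By Lemma 4, the matrix $\bar A=\mathbb E[A\mid\mathcal F]$ has entries
$$\bar A_{\alpha\alpha'}=\langle\hat y_\alpha,\bar V_L\cdots\bar V_1z_{\alpha'}\rangle .$$
Lemma 3 and Jensen's inequality give $\mathbb E\operatorname{tr}\bar A\ge Q/2$ and $\mathbb E\|\bar A\|_F^2\le CQ$.

Put $\tau=1/(12\sqrt b)$. Split the singular value decomposition of $\bar V_l$ at $\tau$, so that
$$\bar V_l=V_l'+V_l'',\qquad\operatorname{rank}V_l'\le\|\bar V_l\|_F^2/\tau^2,\qquad\|V_l''\|_{\rm op}\le\tau .$$
Telescoping gives
$$\bar V_L\cdots\bar V_1=\sum_{l=1}^L\bar V_L\cdots\bar V_{l+1}V_l'V_{l-1}''\cdots V_1''\;+\;V_L''\cdots V_1'' .$$
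Write $\bar A=A'+A''$ for the corresponding decomposition. Then $\operatorname{rank}A'\le144\,bS$. Using $2H=8b^{q-1}$ and $L=pq\ge3p$,
$$|A''_{\alpha\alpha'}|\le3^L\tau^L(2H)^{p/2}=4^{-L}8^{p/2}b^{-p/2}\le\frac1{4\sqrt Q}.$$
It follows that $\mathbb E\operatorname{tr}A'\ge Q/4$ and $\mathbb E\|A'\|_F^2\le CQ$.

The trace is at most the sum of the singular values, so $\operatorname{tr}A'\le\sqrt{\operatorname{rank}A'}\,\|A'\|_F$. Cauchy–Schwarz gives
$$Q^2/16\le144\,b\,\mathbb ES\cdot CQ .$$
Hence $\mathbb ES\ge c\,b^{p-1}$. By Lemma 4 and $dh\ge cKm$,
$$2(B+JNU)+5\ge cKm\,b^{p-1}.$$
Since $b^{p-1}=b\cdot b^{qa}\ge c\,b\,s^a$, the quantity $2B+5$ is at most half the right side for large $s$. Dividing by $J=b^{p-q+1}$ gives
$$NU\ge cKm\,b^{q-2}\ge cKm\,s^{1-2/q}.\qquad∎$$

**Corollary 1 (Convex sample losses).** Under the parameter conditions of Theorem 1, call a dataset admissible only if, in addition, every function $\frac12\|w\|^2+\ell(w;\xi)$ is $\frac12$-strongly convex and $\frac32$-smooth. Then every $\varepsilon$-accurate, $(\Lambda,\delta)$-certified protocol with $B\le Ks^a$ has $U\ge cKs^{1-2/q}/N$.

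*Proof.* Run the construction with $h=1$. By (2), $\|\nabla^2\ell\|_{\rm op}\le1/2$ on $\mathcal G$. The rest of the proof is unchanged, with $dh\ge cK$. ∎

### E. Upper Bounds

The next protocol is the subsample-and-replay method of [1], [4], [6]. We use one local step, sample with replacement, probe all $K$ coordinates, and round the uploads. We include its analysis only to establish tightness.

**Theorem 2 (Replay).** In the bit model, there is an $\varepsilon$-accurate protocol that exactly unlearns its model and saved state, with
$$B=O(Km\log^2s),\qquad U=O(Kms\log^3s/N).$$
The same bounds hold in the scalar model. Each deletion uses $O(Ks^2\log^2s/N)$ loss evaluations in expectation.

*Proof.* Start from $w^0=0$ and run $R=\lceil\log_2(6\sqrt s)\rceil$ rounds. In each round, make $\lceil64s\rceil$ independent draws of a uniform client followed by a uniform sample of that client.

Each drawn client averages the coordinatewise central differences of its drawn losses at the current model, with step $\varepsilon/(8\sqrt{Ks})$. It projects the result onto the ball of radius $G$, rounds to the grid of spacing $\varepsilon/(8\sqrt K)$, and uploads it. The upload is within $\varepsilon/8$ of the average gradient of its draws. By a volume bound there are $(C\sqrt s)^K$ possible uploads, so each costs $O(K\log s)$ bits. At most $O(m)$ clients upload per round. In the scalar model, omit projection and rounding.

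The next model is minus the average of the uploads, weighted by the numbers of draws. Let $F=f-\frac12\|\cdot\|^2$. Then $\nabla F$ is $\frac12$-Lipschitz, and the minimizer satisfies $w^*=-\nabla F(w^*)$ and $\|w^*\|\le G$. Sampling contributes root-mean-square error at most $\varepsilon/8$. Hence $e_r=(\mathbb E\|w^r-w^*\|^2)^{1/2}$ obeys
$$e_r\le e_{r-1}/2+\varepsilon/4 .$$
So $e_R\le2\varepsilon/3$, and $\frac32$-smoothness gives $\varepsilon$-accuracy.

Save the draws and the iterates. On a deletion, redraw every occurrence of the deleted sample uniformly from its owner's retained samples, and replay from the first affected round. The resulting draws have exactly the retained-data law, and the state is a deterministic function of the draws and the drawn losses. This proves exactness. A replay occurs with probability at most $2R\lceil64s\rceil/N$, which gives the stated costs. ∎

**Proposition 1 (Tracking without forgetting).** If Definition 1 is dropped, $\varepsilon$-accuracy is achievable with $U=O(Km\sqrt s\log^2s/N)$ bits.

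*Proof.* One deletion changes $\nabla f$ by at most $4G/N$ at every point. Run the learner of Theorem 2 with accuracy $\varepsilon/2$, and retrain once every $\lfloor\varepsilon N/(8G)\rfloor+1$ requests. ∎

The last result shows that replay is not optimal for every class of losses, so Theorem 1 depends on the interaction between the clients' losses. It uses randomized rounding, as in [20].

**Proposition 2 (Sparse corrections for linear losses).** Suppose $M\le s$ and $\ell(w;\xi)=-\langle v_\xi,w\rangle$ with $\|v_\xi\|\le G$. Then $\varepsilon$-accurate exact unlearning is possible in the bit model with
$$B=O(KM\log s),\qquad U=O\big(1+K\sqrt{Ms}\,\log(2K)/N\big).$$

*Proof.* Put $\Delta=\varepsilon\sqrt{M/K}$, and draw independent uniform vectors $u_c\in[0,1)^K$ once. Client $c$, with local mean $\bar v_c$, uploads the integer vector $\lfloor\bar v_c/\Delta+u_c\rfloor$. This takes $O(K\log s)$ bits. The server releases $\Delta$ times the average upload. This is unbiased for the minimizer, with mean squared error at most $K\Delta^2/(4M)\le\varepsilon^2$.

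After a deletion, the affected client sends only the changes to its integer vector. The state remains the same function of the current data and the $u_c$, so unlearning is exact. The local mean moves by at most $4G/n$. Hence the expected $\ell_1$ change of the integer vector is at most
$$\frac{4G\sqrt K}{n\Delta}=\frac{4K\sqrt{Ms}}N .$$
Each unit change costs $O(\log(2K))$ bits, and one further bit ends the message. ∎
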